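# Multi-kernel spectral clustering: Sharp entrywise expansions and exact recovery at the optimal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Pan, Zhang and Zhou proved row-wise perturbation bounds for multi-kernel matrices of high-dimensional, multi-scale mixtures. They asked whether their rate can be improved to the one suggested by the Davis–Kahan theorem. We prove a first-order $\ell_{2,\infty}$ expansion that answers this question and goes beyond that rate. It remains valid when the eigengap is far smaller than the norm of the perturbation, and its eigengap condition and both of its terms are sharp in general. It needs no separation between the distance scales, holds simultaneously for all bandwidths and weights, and extends to the normalized Laplacian.

We then prove exact recovery with no eigengap assumption, for a procedure that selects its bandwidths and embedding dimension from the data. It suffices that every two clusters differ enough in center or in radius. For balanced spherical Gaussian mixtures with arbitrary variances, this condition is information-theoretically optimal up to constants in every dimension $p\gtrsim\log n$.

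## 1 Introduction

Kernel spectral clustering represents each observation by its coordinates in the leading eigenvectors of a similarity matrix and then applies $K$-means. If some clusters are much more dispersed than others, no single bandwidth suits all of them. A natural remedy is to average Gaussian kernels over several bandwidths.

Lin, Pan, Zhang and Zhou [11] analyzed this method for high-dimensional mixtures. They compared the leading eigenvectors $U_r$ of the multi-kernel matrix $K$ with those, $\bar U_r$, of a blockwise constant matrix $\bar K$ with eigenvalues $\bar\lambda_a$ and eigengap $\Delta_r$. For polynomially separated distance scales and matching bandwidths, their Theorem 2.3 gives
$$
\|U_rS_r-\bar U_r\|_{2,\infty}\prec\frac{\sqrt n\rho}{\Delta_r}+\frac{\sqrt n+n\phi}{\Delta_r^2}+\frac{n^{5/2}\rho^2}{\Delta_r^3}
\quad\text{if}\quad \Delta_r\ge n^{c}(1+n\rho^{2/3}).\tag{1.1}
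$$
Here $S_r$ is an orthogonal alignment, $\rho$ is the relative fluctuation of the squared distances, and $\phi$ is a cross-covariance parameter. Their Remark 2.2 leaves open whether the rate $(n^{-1/2}+\sqrt n\rho)/\Delta_r$ can be attained. Their exact recovery theorem assumes $\Delta_r\asymp n$.

This paper makes three contributions. First, let $d$ be the smallest effective rank of a cluster covariance; it satisfies $1/d\le\rho$. We prove
$$
\|U_rS_r-\bar U_r\|_{2,\infty}\prec\min\Big\{\frac1{\sqrt{d\bar\lambda_r}},\frac{\sqrt n\rho}{\bar\lambda_r}\Big\}+\frac{1+n/d}{\sqrt n\,\Delta_r}
\quad\text{if}\quad\Delta_r\ge n^c(1+n/d).\tag{1.2}
$$
This implies the rate asked for in [11]. It comes from a nonasymptotic expansion with no $n^\varepsilon$ loss and no assumption on the scales or bandwidths.

Second, we bound the row-wise error of the spectral embedding without any eigengap. Third, we deduce exact recovery under an explicit condition on each pair of clusters, and we prove a matching lower bound.

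The gain is already visible for two equal clusters $\mathrm N(\pm\mu,I_p)$ with $n^c\le p\le n$, $\|\mu\|^2\le p$ and bandwidth $p$. Here $\rho\asymp p^{-1/2}$ and $\Delta_2\asymp n\|\mu\|^2/p$.

| Result | Size of $\lVert\mu\rVert^2$ needed |
|---|---|
| Exact recovery in [11] | $p$ |
| The bound (1.1) | $n^cp^{2/3}$ |
| Row-wise consistency from the rate asked for in [11] | $p^{1/2}$ |
| The expansion and exact recovery proved here | $\log n$ |

### 1.1 Organization

Section 2 states the perturbation bounds. Section 3 gives the algorithm, its guarantee and the lower bound. The proofs are in Appendices A–D.

### 1.2 Related works

Taylor expansion of high-dimensional kernel matrices goes back to El Karoui [8]. Couillet and Benaych-Georges [6] studied informative eigenvectors in the proportional regime, and Amini and Razaee [3] proved operator-norm concentration. Stankewitz and Wahl [16] give relative perturbation expansions around the kernel integral operator.

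Apart from [11], the closest work is that of Cohen-Steiner and de Vitis [5]. They approximate each block of a radial kernel matrix by a row-constant plus a column-constant matrix, and deduce that kernel PCA works at a dimension-free separation. Their guarantee is in $\ell_2$ and requires a lower bound on the smallest eigenvalue of the block-level Gram matrix. In the example above it uses on the order of $p^3\log p$ samples. Our first-order approximation has the same form and is essentially the intermediate matrix $\ddot K$ of [11]. The additional ingredients here are a factorization of its random part through $\bar K^{1/2}$, valid at all scales, and a row-wise bound on the remainder that is uniform in the kernel.

Abbe, Fan and Wang [1] developed an entrywise theory of hollowed PCA in Hilbert spaces, which includes kernel PCA. Their hypotheses involve powers of $\bar\lambda_1/\Delta_r$, which is of order $p/\|\mu\|^2$ in the example. For linear models, such dependence is avoided in [19, 20], and [19] also discards singular values below the noise level. Our row-wise argument combines leave-one-out analysis [2] with Neumann series [7]. Like [11], we use the barrier method of Srivastava and Vershynin [15].

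For two spherical Gaussians of equal variance, Ndaoud [12] found the sharp exact recovery threshold. Giraud and Verzelen [9] treat general sub-Gaussian mixtures, measuring separation against the largest cluster covariance. Pairwise conditions for unequal variances appear in [4], at squared separation of order $\sqrt p$ up to logarithms, and in [17], for sample sizes exceeding the dimension. Our algorithm borrows nearest-neighbor bandwidths from [18]. Correcting a diagonal with the help of neighboring observations is an idea found in [13, 10].

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\mathrm F}$ for the Frobenius norm, and $\|\cdot\|_{2,\infty}$ for the largest row norm. The entrywise power of $M$ is $M^{\circ s}$, and $\operatorname{sgn}(M)$ is its orthogonal polar factor.

The constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the balance parameter $\beta$ below. Where the parameters $\gamma$, $\varepsilon_*$ or a sub-Gaussian norm occur, they may depend on these too. In an exponent $n^c$, any fixed $c>0$ is allowed. As in [11], $X\prec Y$ means that for all $\varepsilon,D>0$ we have $\mathbb P(X>n^\varepsilon Y)\le n^{-D}$ for large $n$.

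## 2 Spectral perturbation bounds

Let $\mathcal C_1,\dots,\mathcal C_m$ partition $\{1,\dots,n\}$, with $m\ge2$ and $n_k=|\mathcal C_k|$. We observe
$$
x_i=\mu_k+\sqrt{\tau_k}\,y_i\in\mathbb R^p,\qquad i\in\mathcal C_k,
$$
where the $y_i$ are independent. The centers $\mu_k$ and squared radii $\tau_k>0$ are arbitrary.

**Assumption 1 (balance).** We have $n_k\ge\beta n$ for all $k$, and $n$ exceeds a large constant.

**Assumption 2 (concentration).** There are $\varpi>0$ and $0<\delta\le c$, with $c$ a small constant, such that
$$
\mathbb P\Big(\Big|\sum_{i\in I}\langle v,y_i\rangle\Big|>\delta\sqrt{|I|}\Big)\le\varpi,\qquad
\mathbb P\Big(\Big|\sum_{i\in I}(\|y_i\|^2-1)\Big|>\delta\sqrt{|I|}\Big)\le\varpi
$$
whenever $v$ is a unit vector and $I$ is a singleton or a cluster.

**Remark 2.1 (examples).** The model of [11] is $x_i=\mu_k+M_kz_i$ with centered isotropic $z_i$. Put
$$
\Sigma_k=M_kM_k^\top,\qquad\tau_k=\operatorname{Tr}\Sigma_k,\qquad d=\min_k\tau_k/\|\Sigma_k\|,
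$$
so that $\|\Sigma_k\|_{\mathrm F}\le\tau_k/\sqrt d$. Let $z$ be the concatenation of the $z_i$.

(a) In [11, Assumption 2 and Lemma B.3], $|\langle v,z\rangle|\prec\|v\|$ and $|z^\top Mz-\operatorname{Tr}M|\prec\|M\|_{\mathrm F}$ for deterministic $v,M$. Under these bounds, Assumption 2 holds with $\delta=n^\varepsilon/\sqrt d$ and $\varpi=n^{-D}$, provided this $\delta$ is small.

(b) Suppose $z$ has independent sub-Gaussian coordinates. The Hanson–Wright inequality [14] bounds the tail of the quadratic form at $t$ by $2\exp(-c\min\{t^2/\|M\|_{\mathrm F}^2,t/\|M\|\})$. With Hoeffding's inequality, this gives Assumption 2 for every small $\delta$, with $\varpi=2e^{-cd\delta^2}$.

### 2.1 Perturbation bounds for multi-kernel matrices

A probability measure $\alpha$ on $(0,\infty)$ specifies the bandwidths and their weights. Put $f(s)=\int e^{-s/h}\alpha(\mathrm dh)$. The multi-kernel matrix has zero diagonal and entries $K_{ij}=f(\|x_i-x_j\|^2)$ for $i\ne j$. For all $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$, define
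$$
\begin{aligned}
\bar K_{ij}&=f(\theta_{k\ell}),&\theta_{k\ell}&=\|\mu_k-\mu_\ell\|^2+\tau_k+\tau_\ell,\\
F_{ij}&=f'(\theta_{k\ell})\zeta_{i\ell},&\zeta_{i\ell}&=\tau_k(\|y_i\|^2-1)+2\sqrt{\tau_k}\langle\mu_k-\mu_\ell,y_i\rangle .
\end{aligned}
$$
The matrix $\bar K$ is positive semidefinite by Lemma A.2.

When $\delta\ll n^{-1/2}$, the zero diagonal dominates the remainder. We therefore also consider the *completed matrix* $\hat K$, which agrees with $K$ off the diagonal and has
$$
\hat K_{ii}=K_{i,j(i)},\qquad j(i)\in\operatorname*{argmin}_{j\ne i}\ \max_{l\ne i,j}|K_{il}-K_{jl}|.
$$
For $A\in\{K,\hat K\}$, define the noise levels
$$
\delta_K=\delta\vee n^{-1/2},\qquad\delta_{\hat K}=\delta,\qquad\eta_A=\sqrt n\,\delta_A+n\delta_A^2 .
$$
In particular, $\eta_K\asymp1+n\delta^2$.

Let $(\lambda_a,u_a)$ and $(\bar\lambda_a,\bar u_a)$ be the eigenpairs of $A$ and of $\bar A:=\bar K$, in non-increasing order. The matrices $\Lambda_r,U_r,\bar\Lambda_r,\bar U_r$ collect the first $r$ of them. Put $\Delta_r=\bar\lambda_r-\bar\lambda_{r+1}$ and $S_r=\operatorname{sgn}(U_r^\top\bar U_r)$.

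The results below hold on one event $\mathcal E$, constructed in Lemma A.1, with
$$
\mathbb P(\mathcal E)\ge1-n^2\varpi .
$$
Its definition does not involve $\alpha$. The bandwidths and weights may thus depend on the data in any way.

**Theorem 2.1 (eigenvalue and $\ell_{2,\infty}$ eigenvector perturbation).** *Under Assumptions 1 and 2, the following hold on $\mathcal E$ for every $\alpha$ and $A\in\{K,\hat K\}$. First,*
$$
\max_a|\lambda_a-\bar\lambda_a|\le C\eta_A.\tag{2.1}
$$
*Second, if $\Delta_r\ge C\eta_A$, then for $\nu\in\{0,1/2\}$,*
$$
\big\|U_r\Lambda_r^\nu S_r-\bar U_r\bar\Lambda_r^\nu-F\bar U_r\bar\Lambda_r^{\nu-1}\big\|_{2,\infty}\le C\,\frac{\eta_A\bar\lambda_r^\nu}{\sqrt n\,\Delta_r},\tag{2.2}
$$
$$
\big\|F\bar U_r\bar\Lambda_r^{\nu-1}\big\|_{2,\infty}\le C\delta\,\bar\lambda_r^{\nu-1/2}.\tag{2.3}
$$

For the next result, define the spectral weights
$$
g_K(x)=\sqrt x,\qquad g_{\hat K}(x)=x/\sqrt{1+x}\qquad(x\ge0),
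$$
extended by zero to $x<0$.

**Theorem 2.2 (embedding without an eigengap).** *Under the same assumptions, let $r_*$ be the number of eigenvalues of $A$ that are at least $C_0\eta_A$, where $C_0$ is a large constant. On $\mathcal E$, for every $\alpha$, we have $r_*\le m$ and*
$$
\Big\|\sum_{a\le r_*}g_A(\lambda_a)u_au_a^\top-g_A(\bar A)\Big\|_{2,\infty}\le C\delta_A .
$$

To compare with [11], recall its parameters:
$$
\rho=\max_{k,\ell}\frac{\|\Sigma_k\|_{\mathrm F}+\|\Sigma_\ell\|_{\mathrm F}+\|M_k^\top(\mu_k-\mu_\ell)\|+\|M_\ell^\top(\mu_k-\mu_\ell)\|}{\theta_{k\ell}},
$$
$$
\phi=\max_{k,\ell}\frac{\|M_k^\top M_\ell\|_{\mathrm F}+\sqrt n\|M_k^\top M_\ell\|}{\theta_{k\ell}} .
$$
Taking $k=\ell$ shows that $1/d\le\rho$ and $n/d\le2\sqrt n\phi$.

**Corollary 2.3.** *In the setting of Remark 2.1(a), with Assumption 1, the bound (1.2) holds for $K$. Under the same eigengap condition, $\|U_r\Lambda_r^{1/2}S_r-\bar U_r\bar\Lambda_r^{1/2}\|_{2,\infty}$ obeys that bound multiplied by $\bar\lambda_r^{1/2}$.*

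*Proof.* Since $\Delta_r\le n$, the eigengap condition forces $d\ge n^c$. Apply Theorem 2.1 with $\delta=n^\varepsilon/\sqrt d$ and $\varepsilon$ small. For the second entry of the minimum, use $|F_{ij}|\le|\zeta_{i\ell}|/\theta_{k\ell}\prec\rho$, which gives $\|F\|_{2,\infty}\prec\sqrt n\rho$. ∎

**Remark 2.2 (comparison with [11]).** Because $\Delta_r\le\bar\lambda_r\le n$, the right side of (1.2) is at most $(n^{-1/2}+2\sqrt n\rho)/\Delta_r$. This settles the question in [11, Remark 2.2]. The inequalities above also show that each bound of Corollary 2.3 is dominated by the first two terms of its counterpart in [11, Theorem 2.3], under a weaker eigengap condition. Likewise, (2.1) removes the term $n^2\rho^2/\Delta_r$ from [11, Theorem 2.2].

**Proposition 2.4 (sharpness).** *Let $A=K$.*

*(i) Take two equal clusters $\mathrm N(\pm\mu,I_p)$ with $C\log n\le\|\mu\|^2\le p\le n$, and $f(s)=e^{-s/p}$. With probability $1-o(1)$,*
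$$
\sqrt n\,\|U_2S_2-\bar U_2\|_{2,\infty}\asymp\sqrt{\log n}\,/\,\|\mu\| .
$$

*(ii) Let $4\mid n$, $n^{-1/2}\le\delta\le c$, $1\le\Delta\le e^{-2}n$ and $\varpi>0$. There is a model satisfying Assumptions 1 and 2, with $\Delta_1=\Delta$, for which the following holds with probability at least $1-\varpi$. The left side of (2.2), with $r=1$ and $\nu=0$, is at least $cn^{-1/2}\min\{1,\eta_K/\Delta\}$.*

Part (i) shows that the rate (2.3) is attained. Part (ii) shows that neither the remainder in (2.2) nor the condition $\Delta_r\ge C\eta_K$ can be improved under our assumptions.

### 2.2 Perturbation bounds for normalized Laplacian matrices

Normalization requires some weight on bandwidths near each cluster's own scale.

**Definition 2.5 (admissibility).** The measure $\alpha$ is *$\gamma$-admissible* if $\tau_k|f'(4\tau_k)|\ge\gamma$ for all $k$.

This holds with a constant $\gamma>0$ whenever each $\tau_k$ is comparable to a bandwidth of weight bounded below. In particular, it holds under the bandwidth and weight assumptions of [11].

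Let $D=\operatorname{diag}(K\mathbf 1)$ and $\bar D=\operatorname{diag}(\bar K\mathbf 1)$. Define
$$
L=nD^{-1/2}KD^{-1/2},\qquad\bar L=n\bar D^{-1/2}\bar K\bar D^{-1/2},
$$
$$
F_L=n\bar D^{-1/2}F\bar D^{-1/2}-\Theta\bar L,\qquad\Theta=\tfrac12\bar D^{-1}\operatorname{diag}(F\mathbf 1).
$$

**Theorem 2.6 (normalized Laplacian).** *For all $\gamma$-admissible $\alpha$, Theorems 2.1 and 2.2 hold with $(A,\bar A,F)$ replaced by $(L,\bar L,F_L)$, where $\delta_L=\delta_K$, $\eta_L=\eta_K$ and $g_L=g_K$.*

## 3 Multi-kernel spectral clustering

The dimension $r_*$ in Theorem 2.2 depends on the unknown $\delta$. The algorithm below avoids estimating it by testing the output of $K$-means.

**Algorithm 1.** The inputs are the data, $m$, a choice of $A\in\{K,\hat K,L\}$, and $\varepsilon_*\ge0$.

1. **Bandwidth selection.** Let $\alpha$ be the empirical distribution of $h_i=\min_{j\ne i}\|x_i-x_j\|^2$, $i\le n$.
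2. **Kernel construction.** Form $A$ and compute its first $m$ eigenpairs.
3. **Embedding and clustering.** For each $r\le m$, put $\mathfrak x_i=(g_A(\lambda_a)u_a(i))_{a\le r}$. Find centers $\hat{\mathfrak a}_1,\dots,\hat{\mathfrak a}_m$ whose $K$-means cost is within a factor $1+\varepsilon_*$ of the minimum. Let $\hat\pi(i)$ index a center nearest to $\mathfrak x_i$.
4. **Dimension selection.** Return $\hat\pi$ for the largest $r$ such that
$$
\max_i\|\mathfrak x_i-\hat{\mathfrak a}_{\hat\pi(i)}\|<\tfrac12\min_{k\ne\ell}\|\hat{\mathfrak a}_k-\hat{\mathfrak a}_\ell\|.\tag{3.1}
$$
If there is no such $r$, report failure.

We measure the separation of two clusters on their own scale:
$$
a_{k\ell}=\frac{|\tau_k-\tau_\ell|}{\tau_k+\tau_\ell},\qquad b_{k\ell}=\frac{\|\mu_k-\mu_\ell\|^2}{\theta_{k\ell}},\qquad
\mathfrak s_{k\ell}=a_{k\ell}\vee\big(\sqrt{b_{k\ell}}\wedge\sqrt n\,b_{k\ell}\big).
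$$
Put $\mathfrak s=\min_{k\ne\ell}\mathfrak s_{k\ell}\le1$.

**Theorem 3.1 (exact recovery).** *Suppose Assumptions 1 and 2 hold and $\mathfrak s\ge C\delta_A$. On $\mathcal E$, Algorithm 1 returns the true partition. The same holds if Step 1 is replaced by any rule whose output is $\gamma$-admissible.*

Taking $\delta$ to be a small multiple of $\mathfrak s$ in Remark 2.1(b) gives an exponential failure bound, of the kind anticipated in [11, Remark 3.2].

**Corollary 3.2.** *In the setting of Remark 2.1(b), with Assumption 1, Algorithm 1 with $A=\hat K$ fails with probability at most $2n^2\exp(-cd\,\mathfrak s^2)$. The same bound holds for $K$ and $L$ if $\mathfrak s\ge C/\sqrt n$.*

For clusters $\mathrm N(\mu_k,\sigma_k^2I_p)$ we have $d=p$ and $\tau_k=p\sigma_k^2$. If $p\ge C\log n$, exact recovery therefore holds with high probability as soon as every pair $k\ne\ell$ satisfies
$$
\frac{|\sigma_k^2-\sigma_\ell^2|}{\sigma_k^2+\sigma_\ell^2}\ge C\sqrt{\frac{\log n}p}
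\qquad\text{or}\qquad
\frac{\|\mu_k-\mu_\ell\|^2}{\sigma_k^2+\sigma_\ell^2}\ge C\Big(\log n+\sqrt{\frac{p\log n}n}\Big).
$$
The other clusters' variances do not enter. The next theorem shows that this condition is necessary, pair by pair.

**Theorem 3.3 (lower bound).** *Consider spherical Gaussian clusters under Assumption 1, and a pair $k\ne\ell$ with $\tau_\ell\le\tau_k$. Fix all sizes and variances, all centers except $\mu_\ell$, and the distance $\|\mu_k-\mu_\ell\|$. Suppose $\mathfrak s_{k\ell}\le1/2$. For every estimator, there are a center $\mu_\ell$ at this distance and a partition with these sizes such that*
$$
\mathbb P(\text{exact recovery})\le\frac{131\,p\,\mathfrak s_{k\ell}^2+\log2}{\log(\beta n)} .
$$

**Remark 3.1 (scope).** The threshold is thus $p\,\mathfrak s^2\asymp\log n$. It is attained by $\hat K$ for all $p\ge C\log n$, and by $K$ and $L$ when also $p\le n\log n$. We do not identify the sharp constant, and we claim optimality only for spherical clusters. For strongly anisotropic clusters $\rho$ can be much smaller than $d^{-1/2}$. A fixed $r$ together with Corollary 2.3 may then give more than Theorem 3.1.

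## A Perturbation analysis for multi-kernel matrices

Let $\Pi_k$ be the coordinate projection onto $\mathcal C_k$. Let $P$ be the orthogonal projection onto vectors that are constant on each cluster, and put $P^\perp=I-P$. We often use $m\le1/\beta$ and
$$
\|Pv\|_\infty\le C\|v\|/\sqrt n.\tag{A.1}
$$

### A.1 Decomposition of the multi-kernel matrix

Let $V$ be the span of the differences $\mu_k-\mu_\ell$, and $P_V$ the projection onto it. Put $\omega_i=(\|y_i\|^2-1,P_Vy_i)\in\mathbb R\oplus V$, and let $\Omega$ have rows $\omega_i$. Define matrices $W,\Xi$ with zero diagonal by
$$
W_{ij}=\langle y_i,y_j\rangle,\qquad
\Xi_{ij}=\frac{\|x_i-x_j\|^2}{\theta_{k\ell}}-1=\frac{\zeta_{i\ell}+\zeta_{jk}-2\sqrt{\tau_k\tau_\ell}\,W_{ij}}{\theta_{k\ell}}\tag{A.2}
$$
for distinct $i\in\mathcal C_k$ and $j\in\mathcal C_\ell$.

Write $J_i=I-e_ie_i^\top$, and $W^{(i)}=J_iWJ_i$, with the same convention for $\Xi$ and for $H,R$ below. For $\mathbf k=(k_0,\dots,k_s)\in\{1,\dots,m\}^{s+1}$ with $s\ge0$, put
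$$
W^{(i)}_{\mathbf k}=\Pi_{k_0}W^{(i)}\Pi_{k_1}\cdots W^{(i)}\Pi_{k_s}.
$$
Finally, place the following blocks side by side:
$$
Y_i=J_i\Big[\,P,\ \Big(\frac{\Pi_k\Omega}{\sqrt n\,\delta}\Big)_{k\le m},\ \Big(\frac{2^s\,\Pi_k(\Xi^{(i)})^{\circ s}}{n\delta^2}\Big)_{k\le m,\ s\ge2}\Big].
$$
Neither $W^{(i)}_{\mathbf k}$ nor $Y_i$ depends on $y_i$ or on $\alpha$. Let $\eta_0=\sqrt n\delta+n\delta^2$.

**Lemma A.1 (the event $\mathcal E$).** *With probability at least $1-n^2\varpi$, for all indices,*
$$
\|\omega_i\|+|W_{ij}|+|\Xi_{ij}|\le C\delta,\qquad\Big\|\sum_{i\in\mathcal C_k}\omega_i\Big\|\le C\sqrt n\,\delta,\tag{E1}
$$
$$
\|W\|\le200\,\eta_0,\tag{E2}
$$
$$
\|e_i^\top WW^{(i)}_{\mathbf k}Y_i\|\le Cn^{-1/2}\eta_0\,(400m\eta_0)^s.\tag{E3}
$$

The proof is in Appendix B. Sections A.1–A.4 are deterministic on $\mathcal E$.

Expanding the exponential gives $f(\theta_{k\ell}(1+\xi))=\sum_{s\ge0}c_s^{k\ell}\xi^s$ for $|\xi|\le1$, where
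$$
c_s^{k\ell}=\int\frac{(-\theta_{k\ell}/h)^s}{s!}e^{-\theta_{k\ell}/h}\alpha(\mathrm dh),\qquad\sum_s|c_s^{k\ell}|=1 .
$$
By (A.2), $K$ agrees off the diagonal with
$$
K^\circ=\bar K+F+F^\top+H+R,
$$
where
$$
H=\sum_{k,\ell}q_{k\ell}\Pi_kW\Pi_\ell,\qquad R=\sum_{k,\ell}\sum_{s\ge2}c_s^{k\ell}\,\Pi_k\Xi^{\circ s}\Pi_\ell,
$$
and $q_{k\ell}=-2\sqrt{\tau_k\tau_\ell}f'(\theta_{k\ell})\in[0,1]$. Both $H$ and $R$ have zero diagonal. Uniformly in $\alpha$,
$$
|F_{ij}|+|H_{ij}|\le C\delta,\qquad|R_{ij}|\le C\delta^2,\qquad\|H\|+\|R\|\le C\eta_0.\tag{A.3}
$$

The norm of $F$ can be much larger than $\eta_0$. The next lemma shows that $F$ is small in the directions where $\bar K$ is small.

**Lemma A.2 (factorization).** *The matrix $\bar K$ is positive semidefinite. There are linear maps $T_k:\mathbb R\oplus V\to\mathbb R^n$ with $\|T_k\|\le1$ such that $F=Z\bar K^{1/2}$, where row $i\in\mathcal C_k$ of $Z$ is $T_k\omega_i$. Moreover, $\|Z\|_{2,\infty}\le C\delta$ and $\|PF\|\le C\eta_0$.*

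*Proof.* Consider complex functions of $(h,z)$ in $L^2(\alpha\otimes\mathrm N(0,I_p))$, with the real inner product $\operatorname{Re}\int\varphi\bar\psi$. For $(t,v)\in\mathbb R\oplus V$, set
$$
\varphi_k=\exp\big(-\tau_k/h+\mathrm i\sqrt{2/h}\,\langle z,\mu_k\rangle\big),\qquad
\psi_k(t,v)=\big(-t\tau_k/h+\mathrm i\sqrt{2\tau_k/h}\,\langle z,v\rangle\big)\varphi_k .
$$
The identities $\mathbb Ee^{\mathrm i\langle z,w\rangle}=e^{-\|w\|^2/2}$ and $\mathbb E\langle z,v\rangle e^{\mathrm i\langle z,w\rangle}=\mathrm i\langle v,w\rangle e^{-\|w\|^2/2}$ give
$$
\langle\varphi_k,\varphi_\ell\rangle=f(\theta_{k\ell}),\qquad\langle\psi_k(\omega_i),\varphi_\ell\rangle=f'(\theta_{k\ell})\zeta_{i\ell}\quad(i\in\mathcal C_k).
$$
Also,
$$
\|\psi_k(t,v)\|^2=\int\Big(\frac{\tau_k^2}{h^2}t^2+\frac{2\tau_k}h\|v\|^2\Big)e^{-2\tau_k/h}\alpha(\mathrm dh)\le t^2+\|v\|^2 .
$$
Define $\Phi$ on $\mathbb R^n$ by $\Phi e_j=\varphi_\ell$ for $j\in\mathcal C_\ell$. Then $\Phi^*\Phi=\bar K$, so $\Phi=O\bar K^{1/2}$ with $\|O\|\le1$. Row $i$ of $F$ is $\Phi^*\psi_k(\omega_i)$, and we take $T_k=O^*\psi_k$.

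By (E1), the rows of $Z$ have norm $O(\delta)$ and those of $PZ$ have norm $O(\delta/\sqrt n)$. Since $\|\bar K\|\le n$, we get $\|PF\|\le C\delta\sqrt n$. ∎

### A.2 Row-wise control of the remainder

From now on, write $\eta=\eta_A\ge\eta_0$. Note that $\|Z\|\le C\sqrt n\delta\le C\sqrt\eta$.

**Lemma A.3 (delocalization).** *Suppose $\|w\|=O(1)$ and $K^\circ w=(G_0+G_1)w$, where $G_0,G_1$ are diagonal. Assume that the entries of $G_0$ are constant on clusters and $\asymp\lambda$, and that $\|G_1\|=O(\delta+\lambda\delta_A)$. If $\lambda/\eta$ exceeds a large constant, then*
$$
\|w\|_\infty\le C/\sqrt n,\qquad\|Hw\|_\infty\le C\eta/\sqrt n .
$$

*Proof.* Since $\delta/\lambda$ and $\delta_A$ are small, the entries of $G_0+G_1$ are $\asymp\lambda$. With $B=\bar K^{1/2}$,
$$
\|Bw\|^2=w^\top K^\circ w-2\langle Z^\top w,Bw\rangle-w^\top(H+R)w\le C\lambda+C\sqrt\eta\,\|Bw\| .
$$
Hence $\|Bw\|\le C\sqrt\lambda$ and $\|Fw\|_\infty\le C\delta\sqrt\lambda\le C\lambda/\sqrt n$. The vector $b=(\bar K+F^\top)w$ satisfies $Pb=b$ and
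$$
(G_0+G_1)w=b+Fw+Hw+Rw.\tag{A.4}
$$
In particular, $\|b\|\le C\lambda$.

*Removing one observation.* Fix $i$ and multiply (A.4) by $J_i$. This gives
$$
(G_0-H^{(i)})J_iw=\big[J_i(b+Fw)+R^{(i)}w\big]+\big[w_i(H+R)e_i-G_1J_iw\big].
$$
The first bracket equals $Y_it$, where $t$ has the blocks
$$
b,\qquad\sqrt n\,\delta\,T_k^\top Bw,\qquad2^{-s}n\delta^2\sum_\ell c_s^{k\ell}\Pi_\ell w .
$$
Thus $\|t\|\le C\lambda$. Call the second bracket $\xi$. Since $H_{ii}=0$,
$$
(Hw)_i=e_i^\top H(G_0-H^{(i)})^{-1}(Y_it+\xi).
$$

*Control of the term with $Y_it$.* Expand the inverse as $\sum_{s\ge0}G_0^{-1}(H^{(i)}G_0^{-1})^s$. After multiplication by $e_i^\top H$, term $s$ is a combination of the $m^{s+1}$ rows $e_i^\top WW^{(i)}_{\mathbf k}$. Its coefficients are at most $(c\lambda)^{-s-1}$. By (E3), the contribution is at most
$$
C\lambda\cdot\frac{\eta_0}{\sqrt n}\sum_{s\ge0}\Big(\frac m{c\lambda}\Big)^{s+1}(400m\eta_0)^s\le\frac{C\eta}{\sqrt n}.
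$$

*Control of the term with $\xi$.* We have $\|(G_0-H^{(i)})^{-1}\|\le C/\lambda$. By (A.3) and $\sqrt n\delta\le\eta\le\lambda$, the contribution is at most
$$
\frac{C\sqrt n\delta}\lambda\big(\sqrt n\delta|w_i|+\delta+\lambda\delta_A\big)\le C\eta\big(|w_i|+n^{-1/2}\big).
$$

*Conclusion.* We have shown $|(Hw)_i|\le C\eta(|w_i|+n^{-1/2})$. Row $i$ of (A.4), with (A.1) and (A.3), now gives $c\lambda|w_i|\le C\lambda/\sqrt n+C\eta|w_i|$. Both claims follow. ∎

**Proposition A.4 (structure).** *For $A\in\{K,\hat K\}$ we have $A=\bar A+F+F^\top+N$ with $\bar A=P\bar AP\succeq0$. Writing $B=\bar A^{1/2}$, the following hold.*

- **(S1)** *$F=ZB$, with $\|Z\|_{2,\infty}\le C\delta$ and $\|PF\|\le C\eta$.*
- **(S2)** *$\|N\|\le C\eta$.*
- **(S3)** *$\|Nu\|_\infty\le C\eta/\sqrt n$ for every unit eigenvector $u$ of $A$ with eigenvalue $\lambda\ge C_0\eta$.*

*Proof.* Lemma A.2 gives (S1). For $A=K$ we have $N=H+R-\operatorname{diag}(\bar K+2F)$ and $\eta\ge1$. Then (S2) follows from (A.3). Property (S3) follows from (A.3) and Lemma A.3, applied with $G_0=\lambda I+\operatorname{diag}\bar K$ and $G_1=2\operatorname{diag}F$.

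For $A=\hat K$, recall that $|K_{ij}-\bar K_{ij}|\le C\delta$ off the diagonal. Testing an index in the cluster of $i$ shows that the minimum defining $j=j(i)$ is $O(\delta)$. Choose $l\ne i,j$ in the cluster of $i$. Then
$$
|\bar K_{ii}-\bar K_{ij}|=|\bar K_{il}-\bar K_{jl}|\le C\delta .
$$
Hence $\hat K_{ii}=\bar K_{ii}+O(\delta)$, and $G_1=K^\circ-\hat K$ is diagonal with entries $O(\delta)$. Now $N=H+R-G_1$, and we argue as before with $G_0=\lambda I$. ∎

The next two subsections use only the conclusions of Proposition A.4.

### A.3 Proof of Theorem 2.1

*Eigenvalues.* Put $Z_\perp=P^\perp Z$. By (S1) and (S2), $A$ is within $C\eta$ of $(B+Z_\perp)(B+Z_\perp)^\top$. Since $BZ_\perp=0$, this matrix has the same eigenvalues as
$$
(B+Z_\perp)^\top(B+Z_\perp)=\bar A+Z_\perp^\top Z_\perp .
$$
Weyl's inequality proves (2.1). The bound (2.3) follows from $F\bar U_r\bar\Lambda_r^{\nu-1}=Z\bar U_r\bar\Lambda_r^{\nu-1/2}$.

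*One eigenpair.* For any unit vector $v$, we have $\|Bv\|^2\le v^\top Av+C\sqrt\eta\|Bv\|+C\eta$. Therefore
$$
\|Bv\|^2\le2v^\top Av+C\eta.\tag{A.5}
$$
Let $Au=\lambda u$ with $\|u\|=1$ and $\lambda\ge C_0\eta$. Then $\|Fu\|_\infty\le C\delta\sqrt\lambda$. Applying $P^\perp$ to the eigenvalue equation gives $\lambda P^\perp u=Fu-PFu+P^\perp Nu$. Hence
$$
\|\lambda P^\perp u-Fu\|_\infty\le C\eta/\sqrt n,\qquad\|P^\perp u\|\le C\sqrt{\eta/\lambda}.\tag{A.6}
$$
Applying $P$ instead, and using $\|F^\top P\|\le C\eta$, gives
$$
(\lambda-\bar A)Pu=BZ^\top P^\perp u+\xi,\qquad\|\xi\|\le C\eta.\tag{A.7}
$$
Multiplying by $(\sqrt\lambda+B)^{-1}$, we obtain
$$
\|(\sqrt\lambda-B)Pu\|\le\|Z\|\,\|P^\perp u\|+C\eta/\sqrt\lambda\le C\eta/\sqrt\lambda.\tag{A.8}
$$

*Expansion of each column.* Now assume that $\kappa=\eta/\Delta_r$ is small. Then $r\le m$, and for $a\le r$ we have $\lambda_a\ge\bar\lambda_{r+1}+\Delta_r/2\ge\bar\lambda_r/2\ge C_0\eta$. Put $\kappa_a=\eta/(\lambda_a-\bar\lambda_{r+1})$. Since $x^\nu/(x-\bar\lambda_{r+1})$ decreases for $x>\bar\lambda_{r+1}$,
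$$
\kappa_a\lambda_a^\nu\le2\kappa\bar\lambda_r^\nu.\tag{A.9}
$$
Let $P_1=P-\bar U_r\bar U_r^\top$. On its range, $B\preceq\bar\lambda_{r+1}^{1/2}I$. Hence (A.8) gives $\|P_1u_a\|\le C\kappa_a$.

Set $\tilde U=\bar U_r+F\bar U_r\bar\Lambda_r^{-1}$. By (A.1) and (2.3), $\|\tilde U\|_{2,\infty}\le C/\sqrt n$. We have
$$
u_a-\tilde U\bar U_r^\top u_a=P_1u_a+\Big(P^\perp u_a-\frac{Fu_a}{\lambda_a}\Big)+\frac{ZBP_1u_a}{\lambda_a}+Z\bar U_r\Big(\frac{\bar\Lambda_r^{1/2}}{\lambda_a}-\bar\Lambda_r^{-1/2}\Big)\bar U_r^\top u_a .
$$
The first three terms have $\ell_\infty$ norm $O(\kappa_a/\sqrt n)$, by (A.1), (A.6) and $\|Z\|_{2,\infty}\le C\sqrt{\eta/n}$, respectively. For the fourth, note that for $b\le r$,
$$
\Big|\frac{\bar\lambda_b^{1/2}}{\lambda_a}-\bar\lambda_b^{-1/2}\Big|
=\Big(\frac1{\lambda_a}+\frac1{(\lambda_a\bar\lambda_b)^{1/2}}\Big)\big|\bar\lambda_b^{1/2}-\lambda_a^{1/2}\big|
\le\frac{C\,|\bar\lambda_b^{1/2}-\lambda_a^{1/2}|}{\sqrt{\lambda_a\eta}} .
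$$
By (A.8), its $\ell_\infty$ norm is at most $C\eta/(\sqrt n\lambda_a)\le C\kappa_a/\sqrt n$. With $Q=\bar U_r^\top U_r$, (A.9) therefore yields
$$
\|U_r\Lambda_r^\nu-\tilde UQ\Lambda_r^\nu\|_{2,\infty}\le C\kappa\bar\lambda_r^\nu/\sqrt n .
$$

*Alignment.* To finish (2.2), it suffices to show
$$
\|Q\Lambda_r^\nu S_r-\bar\Lambda_r^\nu\|\le C\kappa\bar\lambda_r^\nu.\tag{A.10}
$$
Let $E=I-Q^\top Q=U_r^\top P^\perp U_r+U_r^\top P_1U_r$. By (A.6) and (A.9),
$$
\|E\Lambda_r^\nu\|\le\|P^\perp U_r\|\,\|P^\perp U_r\Lambda_r^\nu\|+\|P_1U_r\Lambda_r^\nu\|\le C\kappa\bar\lambda_r^\nu .
$$
In particular, $\|E\|\le1/2$. Now $S_r^\top=Q(I-E)^{-1/2}$, and the Taylor coefficients of $(1-x)^{-1/2}$ lie in $(0,1]$. Thus
$$
\|(S_r^\top-Q)\Lambda_r^\nu\|\le2\|E\Lambda_r^\nu\|.\tag{A.11}
$$
This proves (A.10) for $\nu=0$.

For $\nu=1/2$, (A.8) gives $t:=\|Q\Lambda_r^{1/2}-\bar\Lambda_r^{1/2}Q\|\le C\kappa\bar\lambda_r^{1/2}$. The commutator of $\Lambda_r^{1/2}$ with $E$ then has norm at most $2t$. Its commutator with $(I-E)^{-1/2}$ has norm at most $2t\sum_{j\ge1}j2^{1-j}=8t$. Consequently $\|S_r^\top\Lambda_r^{1/2}-\bar\Lambda_r^{1/2}S_r^\top\|\le10t$. Together with (A.11), this proves (A.10). ∎

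### A.4 Proof of Theorem 2.2

For unit $v$ with $Pv=0$, we have $v^\top Av=v^\top Nv\le C\eta$. Hence $r_*\le m$ when $C_0$ is large.

Write $g(x)=g_A(x)=x/\sqrt{\chi+x}$, with $\chi=1$ for $\hat K$ and $\chi=0$ otherwise. When $\chi=0$ we have $\sqrt n\delta_A\ge1$. In both cases,
$$
\eta/\sqrt{\chi+\eta}\le2\sqrt n\,\delta_A.\tag{A.12}
$$
It suffices to bound the matrix in the theorem, in $\ell_\infty$, on each retained eigenvector and on every unit vector orthogonal to them.

*Retained eigenvectors.* Let $(\lambda,u)$ be retained. By (A.6) and (A.12),
$$
g(\lambda)\|P^\perp u\|_\infty\le C\,\frac{\delta\sqrt\lambda+\eta/\sqrt n}{\sqrt{\chi+\lambda}}\le C\delta_A .
$$
For $x\ge0$, we can write $g(\lambda)-g(x)=\psi(x)(\lambda-x)$ with $0\le\psi(x)\le(\chi+\max\{\lambda,x\})^{-1/2}$. In particular, $\|\psi(\bar A)B\|\le1$. Multiplying (A.7) by $\psi(\bar A)$ gives
$$
\|(g(\lambda)-g(\bar A))Pu\|\le\|Z\|+C\eta/\sqrt{\chi+\lambda}\le C\sqrt n\,\delta_A .
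$$
By (A.1), $\|g(\lambda)u-g(\bar A)u\|_\infty\le C\delta_A$.

*The orthogonal complement.* By (A.5), $A\succeq-C\eta I$. A unit vector $v$ orthogonal to the retained eigenvectors thus has $\|Av\|\le C\eta$ and $\|Bv\|\le C\sqrt\eta$.

If $\sqrt n\delta_A\ge1$, then $\|g(\bar A)v\|\le\|Bv\|\le C\sqrt n\delta_A$. Otherwise $\chi=1$ and $\eta\le2\sqrt n\delta_A\le2$, so
$$
\|g(\bar A)v\|=\|(I+\bar A)^{-1/2}(Av-Nv-ZBv-BZ^\top v)\|\le C\eta+C\|Z\|\le C\sqrt n\,\delta_A .
$$
In both cases (A.1) gives $\|g(\bar A)v\|_\infty\le C\delta_A$. ∎

### A.5 Proof of Proposition 2.4

(i) Take $\delta=C\sqrt{\log n/p}$. Then $\eta\asymp n\log n/p$ and $\Delta_2=\bar\lambda_2\asymp n\|\mu\|^2/p$. After multiplication by $\sqrt n$, the bounds (2.3) and (2.2) are of order $\sqrt{\log n}/\|\mu\|$ and $\log n/\|\mu\|^2$. It therefore suffices to bound the linear term from below.

For $x_i=\mu+z_i$ in the first cluster, $(F\bar u_2)_i$ is, up to sign, an even function of $z_i$ plus $2\sqrt n|f'(\theta_{12})|\langle\mu,z_i\rangle$. Here $|f'(\theta_{12})|\ge e^{-6}/p$. By the symmetry $z_i\mapsto-z_i$,
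$$
\mathbb P\big(|(F\bar u_2)_i|\ge c\sqrt{n\log n}\,\|\mu\|/p\big)\ge\tfrac12\,\mathbb P\big(|\mathrm N(0,1)|\ge\sqrt{\log n}\big)\ge n^{-2/3}.
$$
These $n/2$ events are independent, so one occurs with probability $1-o(1)$. Dividing by $\bar\lambda_2$ finishes the proof.

(ii) Take two equal clusters with $\tau_1=\tau_2=1$ and $f(s)=e^{-s}$. Choose the centers so that $b:=f(\theta_{12})=\Delta/n$. Let $y_i$ be uniform on the sphere of squared radius $1+\delta\varsigma_i$. Here $\varsigma_i=0$ on $\mathcal C_2$, and $\varsigma_i=\pm1$ on the two halves of $\mathcal C_1$.

Let $p\to\infty$ with everything else fixed. Assumption 2 eventually holds. In probability, the rows of $F$ indexed by $\mathcal C_2$ tend to zero, and $K_{ij}\to w_iw_j\bar K_{ij}$ for $i\ne j$, where $w_i=e^{-\delta\varsigma_i}$.

Thus $K+e^{-2}I$ is within $O(\delta)$ of $\operatorname{diag}(w)\bar K\operatorname{diag}(w)$. The latter is supported on the span of $\Pi_1w$ and $\Pi_2w$. In the corresponding orthonormal basis, it equals
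$$
\frac n2\begin{pmatrix}e^{-2}\cosh2\delta&b\sqrt{\cosh2\delta}\\ b\sqrt{\cosh2\delta}&e^{-2}\end{pmatrix}.
$$
Its eigengap is at least $\Delta$. Its leading eigenvector is $(\cos\vartheta,\sin\vartheta)$ with $\cot2\vartheta\asymp\delta^2/b\asymp\eta/\Delta$. Hence $2^{-1/2}-\sin\vartheta\asymp\min\{1,\eta/\Delta\}$.

By the Davis–Kahan theorem, the $O(\delta)$ perturbation moves this eigenvector by $O(\delta/\Delta)$. This is negligible because $\eta,\Delta\ge1$ and $\delta$ is small. So $\|\Pi_2(u_1S_1-\bar u_1)\|\ge c\min\{1,\eta/\Delta\}$, which gives the claim. ∎

## B Technical lemmas

### B.1 From linear forms to norms

**Lemma B.1.** *For any deterministic $M$ with $p$ rows and at most countably many columns, $\mathbb P(\|M^\top y_i\|>4\delta\|M\|_{\mathrm F})\le3\varpi$.*

*Proof.* We may assume $0<\|M\|_{\mathrm F}<\infty$. Let $v\sim\mathrm N(0,MM^\top)$ be independent of $y_i$. Given $y_i$, the event $|\langle v,y_i\rangle|\ge\|M^\top y_i\|/2$ has probability above $0.6$. Markov's inequality gives $\mathbb P(\|v\|>2\|M\|_{\mathrm F})\le1/4$.

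So if $\|M^\top y_i\|>4\delta\|M\|_{\mathrm F}$, then $|\langle v,y_i\rangle|>\delta\|v\|$ with conditional probability above $1/3$. By Assumption 2, that event has unconditional probability at most $\varpi$. ∎

### B.2 Proof of Lemma A.1

*Proof of (E1).* Apply Assumption 2 to the squared norms and to an orthonormal basis of $V$. This bounds the $\omega_i$ and their cluster sums, and gives $\|y_i\|^2\le2$, with failure probability at most $m(n+m)\varpi$. Conditioning on $y_j$ gives $|W_{ij}|\le\delta\|y_j\|$ for all $i<j$, with failure probability at most $n^2\varpi/2$.

The bound on $\Xi$ follows from (A.2), because $\tau_k$, $2\sqrt{\tau_k}\|\mu_k-\mu_\ell\|$ and $2\sqrt{\tau_k\tau_\ell}$ are all at most $\theta_{k\ell}$.

*Proof of (E2).* We run the barrier argument of [15] on the leading $t\times t$ blocks $W_t$ of $W$. Let $X_t$ have rows $y_1,\dots,y_t$. Put $\upsilon_0=128\eta_0$ and $\upsilon_t=\upsilon_0(1+t/(2n))$. Then
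$$
32\delta^2(1+\upsilon_0)\le\upsilon_0^2/(4n).\tag{B.1}
$$
We show by induction, for both signs, that
$$
\upsilon_tI\mp W_t\ \text{is positive definite},\qquad\operatorname{Tr}(\upsilon_tI\mp W_t)^{-1}\le2t/\upsilon_0.\tag{B.2}
$$
This is clear for $t=1$. If it holds at $t$, then $\|X_t\|^2\le2+2\upsilon_0$.

Let $G=(\upsilon_{t+1}I\mp W_t)^{-1}$ and $b=X_ty_{t+1}$. Apply Lemma B.1 conditionally on $y_1,\dots,y_t$, with $M=X_t^\top G^{j/2}$. By (B.1),
$$
b^\top G^jb\le\frac{\upsilon_0^2}{4n}\operatorname{Tr}G^j,\qquad j=1,2 .
$$
The total failure probability over $t$, $j$ and the signs is at most $12n\varpi$.

Since $\operatorname{Tr}G\le2n/\upsilon_0$, the Schur complement $\upsilon_{t+1}-b^\top Gb$ is at least $\upsilon_0/2$. This proves positive definiteness at $t+1$. Block inversion gives
$$
\operatorname{Tr}(\upsilon_{t+1}I\mp W_{t+1})^{-1}=\operatorname{Tr}G+\frac{1+b^\top G^2b}{\upsilon_{t+1}-b^\top Gb}
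\le\operatorname{Tr}G+\frac{\upsilon_0}{2n}\operatorname{Tr}G^2+\frac2{\upsilon_0}.
$$
Because $\upsilon_{t+1}-\upsilon_t=\upsilon_0/(2n)$, the first two terms on the right sum to at most $\operatorname{Tr}(\upsilon_tI\mp W_t)^{-1}$. This proves (B.2), and so $\|W\|\le192\eta_0$.

*Proof of (E3).* Let $\mathcal Y_i$ be the concatenation of all blocks $(400m\eta_0)^{-s}W^{(i)}_{\mathbf k}Y_i$. Then $e_i^\top W\mathcal Y_i=y_i^\top M$, where $M=X_n^\top J_i\mathcal Y_i$ does not depend on $y_i$. By Lemma B.1, with failure probability at most $3n\varpi$,
$$
\|e_i^\top W\mathcal Y_i\|\le4\delta\|X_n\|\,\|\mathcal Y_i\|_{\mathrm F}\qquad\text{for all }i .
$$
On (E1) and (E2), since $\delta$ is small,
$$
\|Y_i\|_{\mathrm F}^2\le C+\delta^{-4}\sum_{s\ge2}(2C\delta)^{2s}\le C',\qquad
\|\mathcal Y_i\|_{\mathrm F}^2\le C'\sum_{s\ge0}m^{s+1}(2m)^{-2s}\le2mC' .
$$
Also $\delta\|X_n\|\le\delta\sqrt{2+200\eta_0}\le C\eta_0/\sqrt n$. This proves (E3).

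The failure probabilities sum to at most $n^2\varpi$, since $n$ is large. ∎

## C Perturbation analysis for normalized Laplacian matrices

*Proof of Theorem 2.6.* It suffices to verify Proposition A.4 for $(L,\bar L,F_L)$. Here $1\le\eta\le2n\delta_L^2$.

*Degrees.* Since $|f'|$ decreases, $f(2\tau_k)\ge2\tau_k|f'(4\tau_k)|\ge2\gamma$. Hence $\bar D_{ii}\asymp n$.

The vector $F^\top\mathbf 1=(PF)^\top\mathbf 1$ is constant on clusters, so its entries are $O(\eta)$ by (A.1). The entries of $H\mathbf 1$ are $O(\eta)$ by (E3) with $s=0$, applied to the first block of $Y_i$. Those of $R\mathbf 1$ are $O(\eta)$ by (A.3). Thus
$$
D_{ii}=\bar D_{ii}\big(1+2\Theta_{ii}+O(\delta_L^2)\big),\qquad|\Theta_{ii}|\le C\delta .
$$
Put $\Gamma=\sqrt nD^{-1/2}$ and $\bar\Gamma=\sqrt n\bar D^{-1/2}$. Then $\Gamma_{ii}=\bar\Gamma_{ii}(1-\Theta_{ii}+O(\delta_L^2))\asymp1$. Substituting into $L=\Gamma K\Gamma$ gives
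$$
L=\bar L+F_L+F_L^\top+N,\qquad N=\Gamma H\Gamma+R'+D',
$$
where $|R'_{ij}|\le C\delta_L^2$ and $D'$ is diagonal and bounded. This proves (S2).

*Verification of (S1).* We have $\bar K^{1/2}\bar\Gamma=O\bar L^{1/2}$ for an orthogonal $O$. Therefore
$$
F_L=(\bar\Gamma ZO-\Theta\bar L^{1/2})\bar L^{1/2}.
$$
The first factor has rows of norm $O(\delta)$, because $\bar L_{ii}\le C$. Also $PF_L=\bar\Gamma PF\bar\Gamma-P\Theta P\bar L$. Since $\|P\Theta P\|\le C\|PF\mathbf 1\|_\infty/n\le C\eta/n$ and $\|\bar L\|\le Cn$, we get $\|PF_L\|\le C\eta$.

*Verification of (S3).* If $Lu=\lambda u$, then $w=\Gamma u$ satisfies $Kw=\lambda Dw/n$. Apply Lemma A.3 with
$$
G_0=\lambda\bar D/n+\operatorname{diag}\bar K,\qquad G_1=\lambda(D-\bar D)/n+2\operatorname{diag}F .
$$
It gives $\|u\|_\infty\le C/\sqrt n$ and $\|\Gamma Hw\|_\infty\le C\eta/\sqrt n$. Finally, $\|R'u\|_\infty\le C\sqrt n\delta_L^2\le C\eta/\sqrt n$. ∎

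## D Analysis of the clustering algorithm

### D.1 Bandwidths and separation

On $\mathcal E$, (E1) gives $\tau_k/2\le h_i\le3\tau_k$ for $i\in\mathcal C_k$. Since $te^{-4t}\ge2e^{-8}$ on $[1/3,2]$, the measure in Step 1 is $\gamma$-admissible with $\gamma=2e^{-8}\beta$.

**Lemma D.1 (separation).** *Let $\alpha$ be $\gamma$-admissible, and let $i\in\mathcal C_k$, $j\in\mathcal C_\ell$ with $k\ne\ell$. For each $A\in\{K,\hat K,L\}$,*
$$
\|g_A(\bar A)(e_i-e_j)\|\ge c\,\mathfrak s_{k\ell}.
$$

*Proof.* Assume $\tau_k\le\tau_\ell$. Since $f$ is decreasing and convex,
$$
f(2\tau_k)-f(2\tau_\ell)\ge2|f'(4\tau_k)|\min\{\tau_\ell-\tau_k,\tau_k\}\ge2\gamma a_{k\ell}.
$$
Similarly, $t:=f(2\tau_k)+f(2\tau_\ell)-2f(\theta_{k\ell})$ satisfies
$$
t\ge2\big(f(\tau_k+\tau_\ell)-f(\theta_{k\ell})\big)\ge2|f'(4\tau_\ell)|\min\{\|\mu_k-\mu_\ell\|^2,2\tau_\ell\}\ge2\gamma b_{k\ell}.
$$
For any $v\ne0$, the Cauchy–Schwarz inequality gives
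$$
\|g_{\hat K}(\bar K)(e_i-e_j)\|\ge\frac{|v^\top\bar K(e_i-e_j)|}{(\|v\|^2+v^\top\bar Kv)^{1/2}} .
$$
The choice $v=P(e_i+e_j)$ gives at least $ca_{k\ell}$. The choice $v=P(e_i-e_j)$ gives at least
$$
t\big/\sqrt{2/(\beta n)+t}\ \ge\ c\big(\sqrt{b_{k\ell}}\wedge\sqrt n\,b_{k\ell}\big).
$$
This settles $\hat K$. It also settles $K$, since $g_K\ge g_{\hat K}$.

For $L$, take $\varphi_k$ from Lemma A.2. Put $\bar\varphi=\sum_k(n_k/n)\varphi_k$ and $\tilde\varphi_k=\varphi_k/\langle\varphi_k,\bar\varphi\rangle^{1/2}$. The $\tilde\varphi_k$ are bounded, and their inner products are the entries of $\bar L$. Since $\varphi_k=\langle\tilde\varphi_k,\bar\varphi\rangle\tilde\varphi_k$,
$$
\|\bar K^{1/2}(e_i-e_j)\|=\|\varphi_k-\varphi_\ell\|\le C\|\tilde\varphi_k-\tilde\varphi_\ell\|=C\|\bar L^{1/2}(e_i-e_j)\| .\qquad∎
$$

### D.2 Exact recovery

*Proof of Theorem 3.1.* Let $\bar\pi$ be the true label map. Theorems 2.2 and 2.6 and Lemma D.1 imply $1\le r_*\le m$.

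Fix $r\ge r_*$, and let $\mathfrak x_i^*$ be $\mathfrak x_i$ with the coordinates beyond $r_*$ set to zero. These points have the same mutual distances as the rows of $\sum_{a\le r_*}g_A(\lambda_a)u_au_a^\top$. Let $\mathfrak a_k=\mathfrak x_{i_k}^*$ for a fixed $i_k\in\mathcal C_k$. Then
$$
\|\mathfrak x_i^*-\mathfrak a_{\bar\pi(i)}\|\le C\delta_A,\qquad s:=\min_{k\ne\ell}\|\mathfrak a_k-\mathfrak a_\ell\|\ge c\,\mathfrak s-C\delta_A .
$$
By (A.12), the remaining coordinates satisfy
$$
\sum_i\|\mathfrak x_i-\mathfrak x_i^*\|^2\le m\,g_A(C_0\eta)^2\le Cn\delta_A^2 .
$$
The true clustering thus has cost $O(n\delta_A^2)$, and so does the computed one. By the triangle inequality,
$$
\sum_i\|\hat{\mathfrak a}_{\hat\pi(i)}-\mathfrak a_{\bar\pi(i)}\|^2\le Cn\delta_A^2 .
$$
As $n_k\ge\beta n$, each $\mathfrak a_k$ has a computed center within distance $e=C\delta_A$. Enlarge $e$ so that it also bounds every $\|\mathfrak x_i^*-\mathfrak a_{\bar\pi(i)}\|$. The separation hypothesis ensures $s>6e$. Hence these centers are distinct, and after relabeling $\|\hat{\mathfrak a}_k-\mathfrak a_k\|\le e$. Their minimum distance $\hat s$ lies in $[s-2e,s+2e]$.

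*An accepted clustering is correct.* If (3.1) holds, project onto the first $r_*$ coordinates. This gives
$$
\|\mathfrak a_{\bar\pi(i)}-\mathfrak a_{\hat\pi(i)}\|\le e+\hat s/2+e\le s/2+3e<s .
$$
Therefore $\hat\pi=\bar\pi$.

*The dimension $r_*$ is accepted.* For $r=r_*$, each point is within $2e<\hat s/2$ of a computed center. So (3.1) holds.

The algorithm therefore selects some $r\ge r_*$ and returns the true partition. ∎

### D.3 The lower bound

*Proof of Theorem 3.3.* As in [12], we randomize a center and reveal labels. Write $a=a_{k\ell}$ and $b=b_{k\ell}$, and translate so that $\mu_k=0$. Let $\mu=\mu_\ell$ have independent symmetric coordinates $\pm\|\mu\|/\sqrt p$.

The hypothesis gives $a,b\le1/2$. Hence $\varrho=\tau_\ell/\tau_k$ lies in $[1/3,1]$, with $1-\varrho\le2a$, and $\|\mu\|^2/\tau_\ell\le8b$.

Fix the indices of all other clusters and of $n_\ell-1$ members of $\mathcal C_\ell$. For each of the remaining $n_k+1$ indices $j$, let $\mathbb P_j$ be the law of the data, averaged over $\mu$, when $j$ is the last member of $\mathcal C_\ell$. Let $\mathbb P_0$ be the law when all these indices are drawn from cluster $k$. Exact recovery identifies $j$. By Fano's inequality, its average probability is at most
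$$
\frac{\max_j\mathrm{KL}(\mathbb P_j\|\mathbb P_0)+\log2}{\log(n_k+1)} .
$$

Let $\nu_k,\nu_\ell$ be the densities of $\mathrm N(0,\sigma_k^2I)$ and $\mathrm N(0,\sigma_\ell^2I)$. Given $\mu$, let $\xi_1,\xi_2,\dots$ be independent $\mathrm N(\mu,\sigma_\ell^2I)$ vectors. Define
$$
I_t=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(\xi_t\mid\xi_1,\dots,\xi_{t-1})\,\big\|\,\nu_\ell\big).
$$
The chain rule gives $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)=I_{n_\ell}+\mathbb E\log(\nu_\ell/\nu_k)(\xi_1)$. The second term equals
$$
\frac p2(\varrho-1-\log\varrho)+\frac{\|\mu\|^2}{2\sigma_\ell^2}(\varrho-1)\le\frac{p(1-\varrho)^2}{4\varrho}\le3pa^2 .
$$

By convexity of the divergence, $I_t\le\|\mu\|^2/(2\sigma_\ell^2)\le4pb$. By convexity and exchangeability, $I_t$ is non-decreasing. Let $\mu'$ be an independent copy of $\mu$. The chain rule and $\mathrm{KL}\le\log(1+\chi^2)$ give
$$
nI_{n_\ell}\le\sum_{t\le2n}I_t\le\log\mathbb E\,e^{2n\langle\mu,\mu'\rangle/\sigma_\ell^2}=p\log\cosh\frac{2n\|\mu\|^2}{\tau_\ell}\le128\,pn^2b^2 .
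$$
Thus $\mathrm{KL}(\mathbb P_j\|\mathbb P_0)\le3pa^2+128p\min\{b,nb^2\}\le131\,p\,\mathfrak s_{k\ell}^2$. Some choice of $(\mu,j)$ has success probability at most the average, which proves the theorem. ∎
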